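\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}

\title{Kernels and Public Goods in Directed Networks:\\
Short Proofs and a Stability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Sun, Xu and Zhao showed that the specialized equilibria of the
Bramoull\'e--Kranton public goods game on a finite unweighted digraph correspond
to the kernels of the digraph. We obtain both directions of their theorem from
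one identity. The saving is small, since the known argument is already short and
rests on the same observation. We obtain a larger simplification for their one
long proof, which concerns local stability under simultaneous best responses. An
equilibrium is stable in this sense exactly when it is specialized and an explicit
subgraph determined by its kernel is acyclic. This criterion has a short direct
proof, and their stability results follow from it by inspecting cycles.
\end{abstract}

\tableofcontents

\section{Introduction}

A person who pays for a local public good may benefit others who cannot benefit
her in return. Such spillovers form a directed network, and one would like to read
from the network who pays and who free-rides. The main theorem of
\citet[Theorem 1]{HSXZ} answers this question for specialized profiles, in which
everyone supplies either the stand-alone optimum or nothing. The sets of suppliers
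that occur in equilibrium are the kernels of the network.

This paper first proves that theorem, in full and starting from the payoffs, by a
single computation. The best response to a set $K$ of specialists is again
specialized, and its specialists are the players with no edge into $K$. A kernel
is a set that this operation leaves unchanged. There is no division into types of
players and no separate converse.

The extent of this improvement should be stated plainly. The original proof
occupies one paragraph, which treats specialists and free-riders in turn for
necessity and leaves sufficiency to the reader. Ours merges these checks, but it
uses the same elementary fact about best responses. It is a condensation of the
known argument, and we do not have an essentially different or conceptually
simpler one.

The larger gain concerns which kernels are stable. \citet{HSXZ} prove that
stability is unaffected by an algorithm that eliminates players. They compare the
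trajectories of two games across two kinds of elimination step, in both directions
for each. For their other stability claims they appeal to the undirected argument
of \citet{BK}, and they remark that it does not yield an analogous necessary and
sufficient condition for digraphs. We give such a condition. Call an edge $i\to j$
\emph{critical} if $i$ benefits from no specialist other than, possibly, $j$. Under
simultaneous best responses, an equilibrium is locally stable exactly when it is
specialized and its critical edges contain no directed cycle. The elimination
result then reduces to the remark that no eliminated player lies on such a cycle.

Our work belongs to the literature begun by \citet{BK}, who identify specialized
equilibria of undirected networks with maximal independent sets and characterize
the stable ones. \citet{PK} treat the same game as a linear complementarity
problem. Directed networks were introduced into the model by \citet{LP}. For an
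indivisible good, \citet{PP} record in one sentence that a player buys exactly when
none of her potential suppliers does, and \citet{DGJNY} note that the resulting
equilibria are kernels. Other adjustment processes are studied by \citet{BKS},
\citet{MD} and \citet{Ghosh}.

Our tools also have precedents. The fixed-point description of kernels goes back
to \citet{vNM}. \citet{Berge} expresses it through characteristic functions, and
\citet{RR} through Boolean networks. The matrix of critical edges is the discrete
derivative, in the sense of \citet{Robert}, of the Boolean best-response map, and
bounding a vector of errors by a nilpotent matrix is Robert's method. Proving
instability from the monotonicity of the twice-iterated best response is the idea
of \citet{BK}. What we add is that these two arguments meet in an exact criterion
for the directed game with continuous efforts. We know of no earlier statement of
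this criterion.

Section 2 fixes notation. Section 3 treats the kernel theorem and elimination,
Section 4 treats stability, and Section 5 discusses the scope of the arguments.
The proofs are in the appendices and use no result from the papers just cited.

\section{Model}

The players $N=\{1,\dots,n\}$ are the nodes of a digraph with adjacency matrix
$\bG=(g_{ij})$, where $g_{ij}\in\{0,1\}$ and $g_{ii}=0$. We write $i\to j$ when
$g_{ij}=1$, meaning that $i$ benefits from the effort of $j$. The out-neighbors of
$i$ form the set $N_i=\{j:i\to j\}$. Two opposite edges count as a directed cycle.

In the game $\Gamma(\bG)$, player $i$ selects an effort $e_i\ge0$ and earns
\[
U_i(\be)=b\bigl(e_i+(\bG\be)_i\bigr)-ce_i,
\qquad (\bG\be)_i=\sum_{j\in N_i}e_j .
\]
As in \citet{HSXZ}, we have $c>0$, $b(0)=0$, $b'>0$ and $b''<0$, and there is a
level $e^*>0$ with $b'(e^*)=c$. We measure effort in units of $e^*$, so that
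$e^*=1$.

Let $\one_K$ be the indicator vector of $K\subseteq N$, and let $t^+=\max\{t,0\}$.
Inequalities and absolute values of vectors are taken coordinatewise.

\begin{definition}
The profiles $\one_K$ with $K\subseteq N$ are called specialized. The members of
$K$ are the specialists, and the other players are the free-riders.
\end{definition}

\section{Characterization of Specialized Equilibria}

\subsection{Specialized Equilibria and Kernels}

\begin{definition}[Kernel]
A set $K\subseteq N$ is independent if no edge joins two of its members, and
absorbing if every player outside $K$ has an out-neighbor in $K$. A kernel is a set
with both properties.
\end{definition}

\begin{theorem}[\citealp{HSXZ}]\label{T1}
For every $K\subseteq N$, the profile $\one_K$ is a Nash equilibrium of
$\Gamma(\bG)$ exactly when $K$ is a kernel of $\bG$.
\end{theorem}

Define a map on profiles and a map on sets by
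\[
f_i(\be)=\bigl(1-(\bG\be)_i\bigr)^+,
\qquad
T(K)=\{i\in N: N_i\cap K=\emptyset\}.
\]
The first gives each player's shortfall from the stand-alone optimum. The second
lists the players who receive nothing from $K$. Equilibria are the fixed points of
$\bff$ and kernels are the fixed points of $T$, so the theorem comes down to the
identity $\bff(\one_K)=\one_{T(K)}$. The complete proof is in Appendix~\ref{A1}.

\subsection{Elimination Algorithm}

The algorithm of \citet{HSXZ} alternates two operations on the current digraph
until neither removes a node.
\begin{enumerate}
\item[(E1)] Delete $I\cup I'$, where $I$ is the set of nodes with no outgoing edge
and $I'$ is the set of nodes with an edge into $I$.
\item[(E2)] Delete the set $I''$ of nodes with no incoming edge.
\end{enumerate}
Let $\bG_\infty$ be the final digraph and $M_\infty$ its node set. The empty digraph
has one kernel, the empty set. A closely related decomposition for kernels is due
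to \citet{Fraenkel}. We need the following form of Proposition 5 of \citet{HSXZ}.

\begin{proposition}\label{P1}
The map $K\mapsto K\cap M_\infty$ is a bijection from the kernels of $\bG$ to the
kernels of $\bG_\infty$.
\end{proposition}

\section{Equilibrium Stability in Directed Networks}

An equilibrium $\be$ is \emph{stable} if there is $\rho>0$ such that the iterates
$\bff^r(\bx)$ converge to $\be$ whenever $\bx\ge0$ and
$\|\bx-\be\|_\infty\le\rho$.\footnote{This is the notion used by \citet{BK} and
\citet{HSXZ}. The formula for $f_i$ in Section 4 of the latter paper has $g_{ji}$
in place of $g_{ij}$. We use the orientation given by its payoffs and used in its
proofs.} The one profile of the game with no players counts as stable.

\begin{definition}[Critical Edge]
Given a kernel $K$, an edge $i\to j$ is critical if $N_i\cap K\subseteq\{j\}$. A
critical cycle is a directed cycle all of whose edges are critical.
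\end{definition}

Every edge leaving a specialist is critical and ends at a free-rider. An edge
leaving a free-rider is critical exactly when it leads to her only specialist
out-neighbor. Critical cycles therefore alternate between specialists and
free-riders.

\begin{theorem}[Stability Criterion]\label{T2}
A Nash equilibrium of $\Gamma(\bG)$ is stable if and only if it equals $\one_K$ for
a kernel $K$ with no critical cycle. In that case every sufficiently close profile
reaches $\one_K$ within $n$ rounds.
\end{theorem}

A specialist offsets any small contribution that she receives, and a free-rider
with one supplier makes up that supplier's shortfall. A small disturbance can thus
travel around a critical cycle forever. If there is no such cycle, it runs out of
edges to follow.

The first assertion contains Lemma 1 of \citet{HSXZ}, that stable equilibria are
specialized. It also gives their Proposition 6, which consists of parts (i) and
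(ii) below, and the undirected criterion of \citet{BK}, which is part (iii). A
kernel has \emph{order 2} if each free-rider has at least two out-neighbors in it.

\begin{proposition}\label{P2}
Let $K$ be a kernel of $\bG$.
\begin{enumerate}
\item[(i)] $\one_K$ is stable in $\Gamma(\bG)$ exactly when its restriction to
$M_\infty$ is stable in $\Gamma(\bG_\infty)$.
\item[(ii)] If $\bG_\infty$ is empty or $K$ has order 2, then $\one_K$ is stable.
\item[(iii)] If $\bG$ is symmetric, then $\one_K$ is stable exactly when $K$ has
order 2.
\end{enumerate}
\end{proposition}

Theorem~\ref{T2} also decides cases on which Proposition~\ref{P2} is silent.

\begin{example}\label{E1}
Take the cycle $1\to2\to3\to4\to1$ with kernel $K=\{1,3\}$. All four edges are
critical, so $\one_K$ is unstable.

Add the edge $4\to3$. Player $4$ now has two suppliers, and the critical edges form
the path $1\to2\to3\to4$. Hence $\one_K$ is stable, although the algorithm
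eliminates nobody and $K$ does not have order 2.

Add the edge $3\to2$ as well. Then $K$ is still a kernel, but $2\to3\to2$ is a
critical cycle and $\one_K$ is unstable again.
\end{example}

\section{Discussion and Conclusion}

Both questions considered here are decided by the sets $N_i\cap K$. The profile
$\one_K$ is an equilibrium when these sets are empty for the members of $K$ and for
nobody else. It is stable when, in addition, the edges $i\to j$ with
$N_i\cap K\subseteq\{j\}$ contain no directed cycle. For a given $K$, both
conditions can be tested in time linear in the numbers of nodes and edges.

\citet{HSXZ} show that a specialized equilibrium survives when one-way edges are
made reciprocal. Example~\ref{E1} shows that its stability can be either gained or
lost in the process.

Theorem~\ref{T2} is local and concerns simultaneous adjustment in discrete time.
Its proof uses the unit edge weights, which keep a disturbance from shrinking along
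a critical cycle. We make no claim about weighted networks or other adjustment
processes.

\appendix

\section{Proofs in Section 3}

\subsection{The Proof of Theorem \ref{T1}}\label{A1}

Since $\partial U_i/\partial e_i$ has the sign of $1-(\bG\be)_i-e_i$, the unique
best response of player $i$ is $f_i(\be)$. Now $f_i(\one_K)=(1-|N_i\cap K|)^+$, that
is,
\[
\bff(\one_K)=\one_{T(K)}.
\]
So $\one_K$ is an equilibrium exactly when $K=T(K)$, which says that $K$ is
independent ($K\subseteq T(K)$) and absorbing ($T(K)\subseteq K$). \qed

\subsection{The Proof of Proposition \ref{P1}}

It suffices to treat one operation. Let $M$ be the set of surviving nodes, and read
$K=T(K)$ as one condition for each node $i$, namely
$i\in K\Leftrightarrow N_i\cap K=\emptyset$.

For (E1), the conditions at the deleted nodes together say that $I\subseteq K$ and
$I'\cap K=\emptyset$. For (E2), they prescribe $K\cap I''$ in terms of $K\cap M$,
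because every edge ends in $M$. In either case, each subset of $M$ has exactly one
extension $K$ that meets the conditions at the deleted nodes. No survivor has an
edge into $I$ in the first case, or into $I''$ in the second, so this extension
satisfies
\begin{equation}\label{eq:survivors}
N_i\cap K\subseteq M\qquad\text{for all }i\in M.
\end{equation}
The conditions at the survivors therefore say precisely that $K\cap M$ is a kernel
of the digraph induced on $M$. \qed

\section{Proofs in Section 4}

\subsection{The Proof of Theorem \ref{T2}}

\textbf{Sufficiency.} Let $\be=\one_K$ for a kernel $K$, and let $\bH$ be the
adjacency matrix of the critical edges. If $\bx\ge0$ and
$\|\bx-\be\|_\infty\le\frac12$, then
\begin{equation}\label{eq:bound}
|\bff(\bx)-\be|\le\bH\,|\bx-\be|.
\end{equation}
To check coordinate $i$, count the specialists in $N_i$.
\begin{itemize}
\item If there is none, then $e_i=1$ and
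$0\le1-f_i(\bx)\le\sum_{j\in N_i}x_j=\sum_{j\in N_i}|x_j-e_j|$.
\item If $j$ is the only one, then $e_i=0$ and
$0\le f_i(\bx)\le(1-x_j)^+\le|x_j-e_j|$.
\item If there are at least two, then $(\bG\bx)_i\ge1$ and $f_i(\bx)=0=e_i$.
\end{itemize}
By \eqref{eq:bound}, one round multiplies the distance to $\be$ by at most $n$. If
we start within $\rho=1/(2n^n)$ of $\be$, we may thus apply \eqref{eq:bound} $n$
times, and obtain $|\bff^n(\bx)-\be|\le\bH^n|\bx-\be|$. When there is no critical
cycle, there is no walk along $n$ critical edges. Hence $\bH^n=0$ and
$\bff^n(\bx)=\be$.

\medskip\noindent
\textbf{Necessity.} Let $\be$ be any other equilibrium. As $\be=\bff(\be)$, its
entries lie in $[0,1]$. We choose nonempty sets $A$ and $B$ such that each member
of either set has an out-neighbor in the other, and
\[
e_i=1-(\bG\be)_i\ \text{ on }A\cup B,\qquad e_i>0\ \text{ on }B.
\]
If $\be$ is specialized, its specialists form a kernel by Theorem~\ref{T1}, and
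this kernel has a critical cycle. Take for $A$ the free-riders on the cycle and for
$B$ its specialists. If $\be$ is not specialized, take $A=B=\{i:0<e_i<1\}$. A
member $i$ of this set has $0<(\bG\be)_i<1$, and so has an out-neighbor in the set.

For $0<\varepsilon\le\min_{i\in B}e_i$, consider the nonnegative profiles
$\bu=\be+\varepsilon\one_A$ and $\bv=\be-\varepsilon\one_B$. The map $\bff$ reverses
order, so $\bff(\bu)\le\be\le\bff(\bv)$. Each $i\in B$ receives at least
$\varepsilon$ more at $\bu$ than at $\be$, so $f_i(\bu)\le e_i-\varepsilon$. Each
$i\in A$ receives at least $\varepsilon$ less at $\bv$ than at $\be$, so
$f_i(\bv)\ge e_i+\varepsilon$. Thus $\bff(\bu)\le\bv$ and $\bff(\bv)\ge\bu$, and
consequently
\[
\bx\ge\bu\ \Longrightarrow\ \bff(\bx)\le\bv\ \Longrightarrow\ \bff^2(\bx)\ge\bu .
\]
All even iterates of $\bu$ are therefore at least $\be+\varepsilon\one_A$, and they
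cannot converge to $\be$. Since $\varepsilon$ can be arbitrarily small, $\be$ is
unstable. \qed

\subsection{The Proof of Proposition \ref{P2}}

By Theorem~\ref{T2} and Proposition~\ref{P1}, each part is a statement about
critical cycles.

(i) Consider one operation. A node of $I$ has no outgoing edge, a critical edge
leaving $I'$ must end in $I$ because $I\subseteq K$, and a node of $I''$ has no
incoming edge. So no deleted node lies on a critical cycle. By
\eqref{eq:survivors}, an edge between survivors is critical after the operation
exactly when it was critical before. The critical cycles are therefore unchanged.

(ii) If $\bG_\infty$ is empty, apply (i). If $K$ has order 2, no critical edge
leaves a free-rider, so there is no critical cycle.

(iii) If $K$ does not have order 2, some free-rider $i$ has a single specialist
out-neighbor $j$. By symmetry, $i\to j\to i$ is then a critical cycle. The converse
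is in (ii). \qed

\end{document}
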